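\documentclass[letterpaper,twocolumn,aps]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}
\def\cA{{\cal A}}
\def\cU{{\cal U}}
\def\cO{{\cal O}}
\def\one{{\bf 1}}
\def\stm#1{\medskip\noindent{\bf #1.}\ }
\def\prf{\smallskip\noindent{\it Proof.}\ }
\def\done{\hfill$\square$\medskip}

\title{Dense Phase Locking In Integrate-And-Fire Neurons\\ With Generic Two-Frequency Drive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a leaky integrate-and-fire neuron whose input is a smooth, positive, quasiperiodic current with two frequencies. We prove that stable phase locking is open and dense when both the waveform (in the $C^\infty$ topology) and the irrational frequency ratio are allowed to vary. For a Baire-generic waveform and ratio, the firing rate as a function of the bias current is therefore a devil's staircase. The oscillation need not be weak, and the firing map may be continuous or discontinuous. Locking is produced by binding a phase at which the neuron gains a spike to one at which it loses a spike.
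\end{abstract}
\maketitle

A neuron in the intact brain is seldom exposed to one rhythm at a time. Slow and fast oscillations coexist in its input, and their periods need not be commensurate. Such an input never repeats, and it is far from clear that it can entrain the cell.

For a single rhythm the picture is well developed. The firing rate of an integrate-and-fire (IF) neuron, plotted against the bias current, is a staircase of entrainment plateaux \cite{KHR}. Engelbrecht and Mirollo \cite{EM} read this staircase as a phase diagram. They found square-root scaling where a plateau ends in a tangent bifurcation and logarithmic scaling where it ends in a discontinuous one, and they suggested that the picture may bear on more complicated stimuli. The first question for such a stimulus is whether a comparable phase diagram exists. Are the locked phases dense, or are there whole intervals of currents without entrainment? In this letter we answer this for generic smooth stimuli with two frequencies.

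The membrane potential obeys
\begin{equation}
\dot v=-v+I(t),\qquad I(t)=u(t,\theta+\omega t),
\label{model}
\end{equation}
and is reset to $0$ on reaching $1$. The waveform $u$ is a smooth function on ${\mathbb T}^2={\mathbb R}^2/{\mathbb Z}^2$, and as in \cite{EM} we assume $u>0$. We have set the membrane time constant to $1$; another value changes only constants below. Adding a constant $a$ to $u$ changes the bias current.

Let $x$ be $v$ plus the number of spikes fired, so that $\dot x=I-\{x\}$. Write $X_{s,t}$ for the map taking $x(s)$ to $x(t)$. The firing rate is
\[
\rho(u,\omega)=\lim_{n\to\infty}\frac1n\int_0^1X_{0,n}(0)\,d\theta .
\]
For irrational $\omega$ this is the rate of every trajectory for almost every $\theta$ (compare \cite{J}). We call a pair $(u,\omega)$ with $\omega$ irrational {\it locked} if $\rho(u+a,\omega)$ is constant for $a$ near $0$. It is {\it stably locked} if all nearby pairs with irrational $\omega$ are locked.

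\stm{Theorem} {\it The stably locked pairs are open and dense in
$\{u\in C^\infty({\mathbb T}^2):u>0\}\times({\mathbb R}\setminus{\mathbb Q})$.
For a residual set of pairs, the continuous nondecreasing function $a\mapsto\rho(u+a,\omega)$ is locally constant on an open dense subset of $(-\min u,\infty)$.}
\medskip

Staircases under quasiperiodic forcing were observed numerically in circle maps \cite{DGO}, and quasiperiodically driven IF neurons were studied in \cite{Ti}. Wang, Zhou and J\"ager \cite{WZJ} proved that locking is generic for forced circle homeomorphisms in the $C^0$ topology, with generic frequency. Wang and Zhang \cite{WZ} allow smooth fibre maps, but their generic forcing is still only continuous, as in \cite{ABD}. With smooth forcing, infinitely many plateaux are known for certain families \cite{WJ}. To our knowledge density was known only near rigid rotations \cite{KWYZ} and for M\"obius fibre maps, as in the Cantor spectrum theorems \cite{Si,GS}.

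We take from \cite{Si,GS} the idea that a resonance between two transitions opens a gap. Our averaging over small perturbations is in the spirit of Wegner \cite{We}, and the one-spike rule below plays the role of eigenvalue interlacing.

The plan is as follows. Near a rational frequency the spike count changes only at a few phases, which we call walls. A variational principle prevents the walls from splitting at finer scales. Walls of opposite sign can then be bound in pairs, after which the count does not change at all.

We begin with some comparisons. Trajectories $y\ge x$ with inputs $I+b(t)$ and $I$ stay ordered if $b\ge0$. Since $\{y\}-\{x\}\le y-x$,
\begin{equation}
(y-x)(t)\ge e^{s-t}(y-x)(s)+\int_s^te^{t'-t}b\,dt'.
\label{gap}
\end{equation}
This also holds for $b$ of either sign, as long as the right side stays positive. Thus $X_{s,t}$ is strictly increasing. It is right continuous and commutes with integer translations, but it may jump. The backward map
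\[
B_{s,t}(y)=\min\{x:X_{s,t}(x)\ge y\}
\]
is continuous in $y$ and in the input.

Starting (\ref{gap}) from $y=x+1$ gives the {\it one-spike rule}: raising the input by at most $b$, during a time shorter than $\log(1+1/b)$, advances a trajectory by at most $1$ at all later times. Hence
\[
0\le\rho(u+b,\omega)-\rho(u,\omega)\le1/\log(1+1/b).
\]
Also, by quasi-additivity, $\int X_{0,n}(0)d\theta$ is within $1$ of $n\rho$. The rule therefore makes $\rho$ continuous in $(u,\omega)$.

Only the density in the theorem needs proof. Indeed, density implies that for a residual set of pairs, $(u+a,\omega)$ is stably locked for every rational $a>-\min u$.

Fix a pair. If the bounded solution of (\ref{model}) without threshold never exceeds $1$, lowering $u$ slightly silences the neuron stably. Otherwise, by minimality of the torus flow, the pair has arbitrarily small neighborhoods $\cO$, now including rational $\omega$, with the following properties for some $c>0$ and $L\ge1$. We have $u\ge c$ and $\|u\|_{C^2}\le L$. Interspike intervals lie in $[c,1/c]$. Every time interval of length $1/c$ contains one of length $c$ on which $I\ge1+c$.

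We must find a stably locked pair in $\cO$. We repeatedly use the fact that
\begin{equation}
|I_\theta(t)-I_{\theta'}(t)|\le L|\theta-\theta'|,
\label{dom}
\end{equation}
so a change of phase is dominated by a change of bias.

Next we consider an input of period $q$. Its {\it count} $r$ is the mean number of spikes per period. Put $Q(t)=\int_0^te^sI\,ds$ and $P=Q-e^t$. The latest reset time that leads to a spike by time $t$ is
\[
f(t)=Q^{-1}\Big(\max_{t-1/c\le s\le t}P(s)\Big).
\]
This is the left inverse of the firing map. It is nondecreasing, Lipschitz and semiconvex (convex after adding a quadratic), with uniform constants. Adding $a$ to $I$ increases $f$ by an amount comparable to $a$. If $f$ has positive left derivative at $t$, then $t$ is a strict record of $P$ with $P'(t)>0$. In that case $f$ is smooth near $t$, and remains so for nearby inputs.

A {\it pattern} of count $j$ is a sequence with $t_{k-1}=f(t_k)$ and $t_{k+j}=t_k+q$. Its terms are zeros of $H(t)=f^j(t)+q-t$. It is {\it stable} if $f^j$ is smooth there with derivative greater than $1$. It is {\it unstable} if both one-sided derivatives are less than $1$. The input is {\it simple} if it has exactly two patterns up to reindexing, one of each kind.

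\stm{Lemma 1} {\it
(a) For almost every $a$, the input $I+a$ has finitely many patterns, alternately stable and unstable.

(b) If the count of $I+a$ increases through an integer $j\ge1$ as $a$ crosses an interval, one of these inputs becomes simple after an arbitrarily $C^\infty$-small $q$-periodic change.

(c) Simplicity is an open condition. If $I$ is simple with count $j$, there are $c_1>0$ and an arc $\cA=[A^-,A^+]$, with complementary arc $\cU=[A^+,A^-+1]$, such that the following holds for all inputs $C^1$-close to $I$ on $[0,nq]$. Each period maps $\cA$ into $\cA+j$. With $\lambda=e^{-c_1n}/c_1$, the maps $X=X_{0,nq}$ on $\cA$ and $B=B_{0,nq}$ on $\cU$ are $\lambda$-Lipschitz. Moreover, for large $n$,
\begin{equation}
X^{\lambda|x-x'|}(x)\ge X(x'),\quad B^{\lambda|y-y'|}(y)\le B(y')
\label{forget}
\end{equation}
for $x,x'\in\cA$ and $y,y'\in\cU$, where the superscript is an added bias.}

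\prf (a) The equation $H=0$ determines $a$ as a Lipschitz function of $t$. For almost every value $a$, this function has a nonzero derivative at each preimage. At each zero, the one-sided derivatives of $H$ are then nonzero and of the same sign. If they are positive, $f$ has positive left derivative along the pattern, so it is smooth there.

(b) We have $r\ge j$ exactly when $\max H\ge0$. Choose $a$ with $\max H=0$. A semiconvex function is differentiable at a maximum, so every pattern is smooth with multiplier $1$. This is the observation of \cite{EM} that left edges are tangent bifurcations.

Let $\chi\ge0$ be smooth and $q$-periodic, vanishing only on one pattern, with $\chi''>0$ there. Replace $I$ by $I-\epsilon(\chi+\chi')$. Up to a common constant, this subtracts $\epsilon e^t\chi$ from $P$ and $Q$. Put $t_k=f^{j-k}(t)$ and $W_k=(f^k)'(t_k)$. Near the zeros of $H$,
\[
\partial_\epsilon H=\sum_{k=0}^{j-1}\frac{W_k\chi(t_k)}{I(t_k)}-\sum_{k=1}^{j}\frac{W_k\chi(t_k)}{I(t_k)-1}.
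\]
On a pattern $W_0=W_j=1$. So this expression is negative on all other patterns, and it has a nondegenerate maximum $0$ on the chosen one. There $H=H'=0$ for every small $\epsilon$. For small $\epsilon>0$ only the chosen pattern survives, with $H''<0$. A slight increase of $a$ splits it into a stable and an unstable pattern.

(c) A backward orbit leaves the integer levels for the last time at instants satisfying $t_{k-1}=f(t_k)$. Between them its potential is $e^{-t}(Q(t)-\max_{[t,t_k]}P)$, which is Lipschitz in $t_k$. Likewise its final departure time is Lipschitz in its final position. Thus patterns correspond to the fixed points of $B_{0,q}+j$ modulo $1$.

Take for $\cA$ a short arc around the stable one. Trajectories from $\cA$ spike where the $j$th iterate of the firing map is a smooth contraction. Backward orbits from $\cU$ approach the unstable pattern within a bounded number of periods, and there $f^j$ is a contraction. Both facts persist for $C^1$-close inputs. For the second, note that semiconvexity bounds the derivative by a nearby secant slope plus a small error.

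This gives openness and the Lipschitz bounds. An added bias $b$ advances $X$ by at least $b/2$, by (\ref{gap}). It also delays backward departure times by at least a fixed multiple of $b$. After decreasing $c_1$, this gives (\ref{forget}).
\done

We now set up the variational principle. For $\omega=p/q$ in lowest terms, each phase gives a $q$-periodic input. The count $r(\theta)$ has period $1/q$, and $\rho=\int_0^{1/q}r\,d\theta$.

A {\it chain} consists of a pair $(u,p/q)\in\cO$ at which the slope $s=\partial_a\rho(u+a,p/q)|_{a=0}$ exists, together with a nonempty cyclic list of simple phases $\theta_1<\theta_2<\dots<\theta_1+1/q$. If their counts are $j_i$, its {\it length} is the cyclic sum $d=\sum|j_{i+1}-j_i|$. Its {\it score} is $d-2Ls$. We delete consecutive repetitions of a count, so a chain of length $0$ has one phase.

By (\ref{dom}), a small bias $a>0$ raises $r(\theta)$ to at least $r(\theta\pm a/L)$. It therefore raises $\int_{\theta_i}^{\theta_{i+1}}r$ by at least $|j_{i+1}-j_i|a/L$. Hence
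\begin{equation}
d\le Ls,
\label{dLs}
\end{equation}
and scores are at most $-Ls\le0$.

We may assume that chains exist. If all irrational pairs in $\cO$ are locked, we are done. Otherwise $\rho$ increases along some bias segment in $\cO$. For a nearby $p/q$ with $q$ large, the count at some phase then increases by more than $2$. Lemma 1(b) applies, and its perturbation extends smoothly from the closed orbit to the torus. Finally, the slope exists for almost every bias.

Let $S_*$ be the supremum of the scores. By (\ref{dLs}), chains with score above $S_*-1$ have $s\le|S_*|+1$.

Given a chain, we let its phase drift slowly. Take $\theta_1=0$. Fix an even integer $N$, to be specified, and let $T\to\infty$ through integers with $Tp\equiv-1 \pmod q$. Set
\[
q'=NT-q,\quad p'=N\frac{Tp+1}q-p,\quad \omega=\frac{p'}{q'}.
\]
Then $p'/q'$ is in lowest terms, $T\omega\equiv1/q'\pmod 1$, and $q\omega-p=\eta$, where $\eta=N/q'$. The slow phase $\theta+(\omega-p/q)t$ advances by $\eta$ in each period $q$. It goes once around its circle, of length $1/q$, in a {\it pass} of duration $T$. A closed orbit consists of $N$ passes, the last shortened by one period. Constants below may depend on the chain and on $N$, but not on $T$.

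Choose $\zeta>0$ and a small bias interval $J$ around $0$ such that Lemma 1(c) applies, with arcs $\cA_i$, while the slow phase is within $2\zeta$ of $\theta_i$. We take these ranges disjoint. {\it Block} $i$ is the time interval in which the slow phase runs from $\theta_i+\zeta$ to $\theta_{i+1}-\zeta$. Its ends are rounded to multiples of $q$, except that the last block ends at a time congruent to $T$.

For $\theta\in[0,\eta]$ the orbit segments of a block form a flow box on the torus. A closed orbit crosses each box $N$ times. As its phase runs over $[0,1/q']$, the $N$ entry phases cover $[0,\eta]$ once. Between boxes the orbit spends whole periods in a {\it rest}, where each period maps $\cA_i$ into $\cA_i+j_i$.

Let $G$ be the map across a block, leading from the arc $\cA$ to the arc $\tilde\cA$. Define
\begin{align*}
n^-&=\max\{k:G(A^-)\ge\tilde A^-+k\},\\
n^+&=\min\{k:G(A^+)\le\tilde A^++k\}.
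\end{align*}
Both increase with the input, and $n^-\le n^+$. The block is {\it trapped} if they agree, that is, if $G(\cA)\subset\tilde\cA+n^-$.

Lemma 1(c) applies during a fixed fraction of the block at each of its ends. So (\ref{forget}) holds for the block with $\lambda=\delta=e^{-3\gamma T}$, for some $\gamma>0$ independent of $N$. Using both inequalities in (\ref{forget}) gives
\begin{equation}
n^+(a)\le n^-(a+2\delta).
\label{sand}
\end{equation}

We perturb a block by $\sum_{m=1}^M\sigma_m\chi_m(t)$, with $M$ independent of $T$. The functions $\chi_m\ge0$ sum to $1$ on the block and are supported within bounded distance of it. Their derivatives are bounded uniformly in $T$. Each has support of length at most $\gamma T/2$. Each begins by rising from $0$ to $1$ during an interval of length $c$ on which the input exceeds $1+c/2$. We write $\one=(1,\dots,1)$ and use the maximum norm for $\sigma$.

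\stm{Lemma 2} {\it Let $\epsilon>0$ and let $J$ be small enough. Along a sequence $T\to\infty$ we can add to $u$ a bias in $J$ and a function tending to $0$ in $C^\infty$, and choose $h\in[e^{-\gamma T}/T,e^{-\gamma T}]$, so that the following holds.

Each block has finitely many walls $w$, with positions $\theta_w$, signs $e_w=\pm1$ and vectors $v_w\in[0,\infty)^M$. Only the positions depend on $T$. Their mutual distances are $\gg h$. For $|\sigma|\le4h$ the block is trapped, with count
\begin{equation}
{\rm const}+\#\{w:e_w(\theta-\theta_w)+v_w\cdot\sigma>0\},
\label{lin}
\end{equation}
except within a distance $o(h)$ of the jumps of (\ref{lin}). The signs in block $i$ sum to $j_{i+1}-j_i$. The speeds $V_w=v_w\cdot\one$ are at least $1/L$, and their sum over all blocks is at most $s+\epsilon$.}

\prf Let $b_{ik}(\theta,\sigma)$ be the bias at which $n^-$ reaches $k$ in block $i$. It is $L$-Lipschitz in $\theta$ and nonincreasing in $\sigma$, and $b_{ik}(\theta,\sigma+a\one)=b_{ik}(\theta,\sigma)-a$. Put
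\[
\mu(E)=\sum_{i,k}\big|\{\theta\in[0,\eta]:b_{ik}(\theta,0)\in E\}\big|.
\]
Up to a term independent of the bias, the count of a closed orbit lies between the sums of $n^-$ and of $n^+$ over its crossings. By (\ref{sand}), continuity of $\rho$ and the definition of $s$, we get $\mu(J)\le(s+\epsilon/4)|J|$ for large $T$.

So with $h_0=e^{-\gamma T}$ there is $a_T\in J$ such that
\begin{equation}
\mu([a_T-h_0,a_T+h_0])\le2h_0(s+\epsilon/2).
\label{mu}
\end{equation}
We can also keep $a_T$ at distance $T^{-2}$ from the $O(T)$ values $b_{ik}(0,0)$ and $b_{ik}(\eta,0)$. Phases within $T^{-3}$ of the box edges are then trapped under any exponentially small perturbation. The inputs at $\theta=0$ and $\theta=\eta$ differ by a time shift of one period, so their counts differ by $j_{i+1}-j_i$.

Fix a small $\kappa>0$. By (\ref{mu}) and the Lipschitz bound, the sets where $|b_{ik}(\theta,0)-a_T|\le(1-\kappa)h_0$ are covered by boundedly many intervals of length $h_0$, for boundedly many $k$. Pass to a subsequence and group the intervals that stay $O(h_0)$ apart. Around each group, rescale $\theta$, $\sigma$ and $b_{ik}-a_T$ by $h_0$. The Arzel\`a--Ascoli theorem gives finitely many Lipschitz limits $\beta(\theta,\sigma)$.

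Take almost any $\sigma$ with $|\sigma|<\kappa$ and almost any $a$ with $|a|<1-3\kappa$, and put $\sigma^*=\sigma+a\one$. By Rademacher's theorem and the area formula, each $\beta(\cdot,\sigma^*)$ has finitely many zeros. At each of them $\beta$ is differentiable in all variables, with $\partial_\theta\beta\ne0$. By (\ref{mu}), the sum of $1/|\partial_\theta\beta|$ over all zeros has mean over $a$ at most $(s+\epsilon/2)/(1-3\kappa)$. Choose $\sigma^*$ for which this sum is at most $s+\epsilon$.

These zeros are the walls, with $e_w=-{\rm sign}\,\partial_\theta\beta$ and $v_w=-\nabla_\sigma\beta/|\partial_\theta\beta|$. Two zeros in one block cannot coincide. If they did, the two ordered functions would have the same gradient there. A change $O(h_0)$ of a single $\sigma_m$ would then add two spikes, against the one-spike rule.

Add $a_T$ to $u$. On each box add $h_0\sum\sigma^*_m\chi_m$, cut off within $T^{-3}$ of the edges. All derivatives of this function tend to $0$. Finally let $h/h_0\to0$ slowly enough. Differentiability and (\ref{sand}) give (\ref{lin}).
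\done

Reduce the wall positions modulo $1/q'$. Cover them by intervals $W$ of length $O(T^{-4})$, which extend at least $T^{-4}$ beyond the walls and are at least $T^{-4}$ apart. We call these {\it windows}.

On the closed orbits through $W$ we use a separate vector of coefficients for each crossing of each block. We add one function for each rest, to complete a partition of unity in time. From now on $\sigma$ denotes the whole vector of coefficients for $W$, so $\sigma+a\one$ adds the bias $a$. We cut off these perturbations between the windows, where every crossing stays trapped. For $|\sigma|\le4h$ they tend to $0$ in $C^\infty({\mathbb T}^2)$. Different windows are independent.

Henceforth $n^\pm$ and ``trapped'' also refer to the whole orbit, with $G=X_{0,q'}$ and $\cA=\tilde\cA=\cA_1$. Then $n^-\le r\le n^+$. Number the passes from $0$ and call pass $N/2$ the {\it middle} pass. Put
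\[
g=e^{-(\gamma+2)T},
\]
and fix $N$ so that $e^{-\gamma T(N/2-2)}\le g^{16}$. The other passes serve to erase the neuron's memory.

\stm{Lemma 3} {\it Fix $\theta\in W$. Let $\sigma$ be uniform in a cube of side comparable to $h$ within $|\sigma|\le3h$. Suppose that on a slightly larger cube all crossings outside the middle pass are trapped, with constant counts. Then with probability at least $1-g^7$ the phase $\theta$ is trapped and simple, and for all $t$ in the middle pass
\begin{equation}
\begin{split}
X_{0,t}^{\sigma+g^8\one}(A^-)&\ge X_{0,t}^{\sigma}(A^+),\\
B_{t,q'}^{\sigma+g^8\one}(A^-+1)&\le B_{t,q'}^{\sigma}(A^+).
\end{split}
\label{mem}
\end{equation}}

\prf Translating some coordinates by $b$ changes the uniform distribution by $O(b/h)$ in total variation. We call this averaging.

Let $\ell_k$ be the length of the interval spanned by the image of $\cA$ at time $kT$. It does not depend on the block coefficients of pass $k$. By Lemma 1(c), raising those coefficients by $\delta\ell_k$ makes the lower trajectory catch up with the upper one. Averaging over them gives
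\[
{\mathbb E}\,\ell_{k+1}\le O(\delta/h)\,{\mathbb E}\,\ell_k\le e^{-\gamma T}{\mathbb E}\,\ell_k .
\]
Hence $\ell_{N/2-1}$ has mean at most $g^{16}$, and it exceeds $g^8$ with probability at most $g^8$. One more use of (\ref{forget}) gives the first line of (\ref{mem}). The second follows in the same way, going backward from $\cU$.

Together the two lines imply $n^+(\sigma)\le n^-(\sigma+g^8\one)$. Counts are $O(T)$, so by averaging $n^+\ne n^-$ has probability $O(Tg^8/h)=o(g^7)$.

By Lemma 1(a), a trapped phase is almost surely simple unless there is an unstable pattern inside $\cA$ or a stable one inside $\cU$. In the first case, every fine enough partition of $\cA$ has points $x<x'$, two cells apart, with $G(x)<x+k$ and $G(x')>x'+k$ for some integer $k$.

Let $\ell$ be the distance between the images of $x$ and $x'$ at the start of pass $N/2-1$. Raising the block coefficients of that pass by $\delta\ell$ reverses the inequality $G(x)<x+k$. So the event has conditional probability $O(\delta\ell/h)$. Summing over $k$ and the partition, and using Fatou's lemma, bounds the probability of the first case by $O(T\delta g^{16}/h)$. The second case is the same with $B$ in place of $G$.
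\done

For each window put $\Phi(\sigma)=\int_Wr\,d\theta$. It is continuous and nondecreasing in each coordinate. Let $\Phi'$ be its derivative in the direction $\one$, which exists almost everywhere. The slope of the perturbed system is the sum of the $\Phi'$ over the windows.

Let $v$ be the sum of the vectors of the walls in $W$, each placed in the coordinates of its crossing, and put $V=v\cdot\one$. By (\ref{lin}), $\Phi={\rm const}+v\cdot\sigma+o(h)$. The partial derivatives $\partial_m\Phi$ are nonnegative measures. So if $\Sigma$ is $h$ times a fixed convex body, and lies in $|\sigma|\le3h$, then
\begin{equation}
\int_\Sigma\Phi'\le\sum_m\partial_m\Phi(\Sigma)=(V+o(1))|\Sigma|.
\label{mass}
\end{equation}

\stm{Lemma 4} {\it For every small $\epsilon>0$ there is a chain of score above $S_*-\epsilon$ for which Lemma 2 gives either no walls, or exactly one wall in each of $d$ blocks.}

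\prf Apply Lemma 2 to a chain with score above $S_*-\epsilon$. It gives $d'\ge d$ walls. Suppose $d'>0$.

Walls of one crossing are $\gg h$ apart, and walls of different crossings move with different coordinates. So each window has a cube of side comparable to $h$ on which its walls stay in separate intervals, at distances at least a fixed multiple of $h$. Choose a phase in each space between or beside these intervals. By Lemma 3 these phases are all simple with probability tending to $1$. By (\ref{mass}) the slope is at most $s+2\epsilon$ with probability bounded away from $0$.

We obtain a new chain of length $d'$, whose steps are all $\pm1$. Its score exceeds $S_*-\epsilon+(d'-d)-4L\epsilon$. For $\epsilon<1/(5L)$ this forces $d'=d$.

Do this first with $\epsilon/(5L)$ in place of $\epsilon$. Unless $d=0$, it yields a chain with steps $\pm1$ and score above $S_*-\epsilon$. The conclusion $d'=d$ for that chain is the assertion.
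\done

Take this chain. If it has walls, half are positive and half negative, and we pair them off. For each pair choose a different fixed $z\in(1/3,2/3)$. Replace $u(t,y)$ by
\[
u\big(t,\,y+Y(y-pt/q)\big).
\]
Here $Y$ is smooth, has period $1/q$, and varies only in the central halves of the rests. On the block of the wall $w$ it equals $\theta_w-(z+N/2)/q'$. This change is $O(1/T)$ in every $C^k$ norm, and it translates each box rigidly.

The orbit of phase $z/q'$ now meets both walls of its pair in the middle pass, and meets no other wall. We choose the windows anew, one for each pair. With $v=v_++v_-$, formula (\ref{lin}) gives the count in a window as
\begin{equation}
j-1+1_{\{\theta>\theta_+\}}+1_{\{\theta<\theta_-\}},\qquad
\theta_\pm=\frac z{q'}\mp v_\pm\cdot\sigma .
\label{pair}
\end{equation}
When $v\cdot\sigma=0$ the two jumps cancel to accuracy $o(h)$. We need them to cancel exactly.

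\stm{Lemma 5} {\it If $\epsilon$ is small enough, depending only on $\cO$, then for large $T$ each window has a $\sigma$ with $|\sigma|\le2h$ such that $n^-=n^+=j$ throughout $W$ at $\sigma+a\one$, for all $|a|\le g^4/2$.}

\prf {\it Step 1: most separated walls are sharp.}
Fix $\ell>0$, small compared with the nonzero entries of $v$. Let
\[
\Sigma_0=\{|\sigma|\le h,\ \ell h\le v\cdot\sigma\le2\ell h\}.
\]
From a point of $\Sigma_0$, lower one coordinate $m$ with $v_m>0$ until $v\cdot\sigma=0$. All such segments lie in a slab $\Sigma=\{0\le v\cdot\sigma\le2\ell h\}$ of a slightly larger cube, with $|\Sigma|\le3|\Sigma_0|$.

Call $\sigma$ {\it typical} if two conditions hold. First, $\theta_--\theta_+$ is large compared with the $o(h)$ error in (\ref{pair}), so that $j\le r\le j+1$. Second, all phases in $W$ outside a set of measure $g^5$ are trapped and simple. By Lemma 3, all but a fraction $o(1)$ of $\Sigma$ is typical. For typical $\sigma$ let $D\ge2$ be the total variation of the count along the simple phases of $W$.

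In each other window fix a typical vector at which $\Phi'$ exceeds that window's $V$ by at most $\epsilon/d$. This is possible by (\ref{mass}). The resulting system has a chain of length at least $D+d-2$, and its score is at most $S_*<d-2Ls+\epsilon$. Since all the speeds sum to at most $s+\epsilon$,
\begin{equation}
0\le D-2\le2L(\Phi'-V)+5L\epsilon
\label{key}
\end{equation}
at almost every typical $\sigma$. In particular $\Phi'\ge V-3\epsilon$ there. By (\ref{mass}) and (\ref{key}), $D=2$ except on a fraction $5L\epsilon+o(1)$ of $\Sigma$.

Call $\sigma$ {\it good} if both $\sigma\pm g^4\one$ are typical with $D=2$, and their values of $\Phi$ differ by at most $g^3$. By averaging, the last condition fails on a fraction $O(g)$. So the set $\Sigma_b$ of points of $\Sigma$ that are not good has relative volume at most $10L\epsilon+o(1)$. Subtracting the integral of $\Phi'$ over the good set from (\ref{mass}) gives
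\begin{equation}
\sum_m\partial_m\Phi(\Sigma_b)\le C_*\epsilon|\Sigma|.
\label{bad}
\end{equation}
The constant $C_*$ depends only on $\cO$, because $V\le|S_*|+2$.

For good $\sigma$, let $[\xi_+,\xi_-]$ be the convex hull of the simple phases of count $j+1$ at $\sigma+g^4\one$. The corresponding hull at $\sigma-g^4\one$ is contained in it up to $O(g^5)$, and is shorter by at most $g^3+O(g^5)$. At both parameters every phase is within $2g^5$ of a trapped simple phase. By (\ref{dom}), at $\sigma+a\one$ with $|a|\le g^4/2$,
\begin{equation}
\begin{split}
n^+\le j\quad&\text{outside }(\xi_+-2g^3,\xi_-+2g^3),\\
n^-\ge j+1\quad&\text{on }(\xi_++2g^3,\xi_--2g^3).
\end{split}
\label{sharp}
\end{equation}
Thus $\Phi-j|W|$ is within $4g^3$ of $\xi_--\xi_+$. These intervals grow with $\sigma$, up to an error $4g^3$ at each end. Also $\xi_\pm=\theta_\pm+o(h)$.

{\it Step 2: two sharp walls can be placed at the same phase.}
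Choose $\sigma^0$ uniformly in $\Sigma_0$. Choose coordinates $m_+$ and $m_-$ with probabilities proportional to the entries of $v_+$ and $v_-$. Let $\Gamma_\pm$ be the segments obtained from $\sigma^0$ by lowering these coordinates.

The base points whose segment in direction $m$ contains a given point fill a length at most $\ell h/v_m$. Each speed is at least $1/L$. By (\ref{bad}), the Stieltjes measure $d\Phi$ of $\Gamma_\pm\cap\Sigma_b$ therefore has mean at most $3LC_*\epsilon\,\ell h$. Fix $\epsilon$ so that $3LC_*\epsilon\le1/200$. With probability at least $1/2$, these two measures sum to at most $\ell h/50$.

Put $Z=[\theta_+(\sigma^0),\theta_-(\sigma^0)]$, so $|Z|\ge\ell h$. Along $\Gamma_+$ the point $\theta_+$ sweeps $Z$, and along $\Gamma_-$ so does $\theta_-$.

Suppose the values of $\xi_+$ at the good points of $\Gamma_+$ leave a gap of length $\Delta\ge100g^3$. By the remarks after (\ref{sharp}), the good points on its two sides are separated by an interval of $\Gamma_+$ without good points, across which $\Phi$ increases by at least $\Delta/2$. Gaps at the ends of $Z$ obey the same bound up to $o(h)$, by (\ref{pair}). The same holds for $\xi_-$ on $\Gamma_-$. So outside a set of measure $\ell h/25+o(h)$, each $\theta_*\in Z$ admits good points $\sigma^\pm\in\Gamma_\pm$ with
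\begin{equation}
|\xi_+(\sigma^+)-\theta_*|\le100g^3,\quad|\xi_-(\sigma^-)-\theta_*|\le100g^3.
\label{match}
\end{equation}

We impose one more condition on $\theta_*$. Let $K$ be the interval of radius $200g^3$ around it. Let $t_1$ be the start of the earlier of the supports of $\chi_{m_\pm}$, and let $t_2$ be the end of the middle pass. We require intervals $[x_-,x_+]$ and $[y_-,y_+]$ of length $g$ such that
\begin{equation}
X_{0,t_1}(\cA)\subset[x_-,x_+],\quad B_{t_2,q'}(\cU)\subset[y_-,y_+]
\label{rigid}
\end{equation}
for all $\theta\in K$, at $\sigma^0+a\one$ with $|a|\le g^4$.

By (\ref{dom}) and (\ref{mem}), with probability $1-O(g^7)$ the first set lies between the images of $A^-$ at phase $\theta_*$ and parameters $\sigma^0\pm O(g^3)\one$. By averaging, the distance between these images has mean $O(Tg^3/h)=o(g^2)$. The second set is treated in the same way. So (\ref{rigid}) fails with probability $O(g)$ for each $\theta_*$. With probability tending to $1$, it fails only on a set of phases of measure $o(h)$.

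We can therefore fix $\sigma^0$, $m_\pm$ and a point $\theta_*$ in the middle third of $Z$ satisfying (\ref{match}) and (\ref{rigid}). The maps in (\ref{rigid}) do not involve the coordinates $m_\pm$.

{\it Step 3: the walls bind.}
Let $\sigma$ be $\sigma^0$ with both coordinates lowered, $m_+$ as in $\sigma^+$ and $m_-$ as in $\sigma^-$. Each $\sigma^\pm$ exceeds $\sigma$ in a single coordinate, by an amount comparable to $h$. Add any bias $|a|\le g^4/2$ to all three. Monotonicity and the one-spike rule give
\[
n^+(\sigma)\le n^+(\sigma^\pm),\qquad n^-(\sigma)\ge n^-(\sigma^\pm)-1 .
\]
Now use (\ref{sharp}) and (\ref{match}). To the left of $K$ we have $n^+(\sigma^+)\le j$, and to the right $n^+(\sigma^-)\le j$. For a distance $|Z|/4$ to the right of $K$ we have $n^-(\sigma^+)\ge j+1$. For the same distance to the left, $n^-(\sigma^-)\ge j+1$. Farther away (\ref{pair}) applies, since both $\theta_\pm(\sigma)$ equal $\theta_*+o(h)$. Hence $n^\pm(\sigma)=j$ outside $K$.

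It remains to treat $\theta\in K$. Let $X$ be the map from $t_1$ to $t_2$ at $(\theta,\sigma)$. Let $\hat\sigma$ be the one of $\sigma^\pm$ that exceeds $\sigma$ in the earlier coordinate. Let $\hat X$ be the corresponding map at $\hat\sigma$ and any phase in $K$. We claim that
\begin{equation}
\hat X(x_-)\ge X(x_+)+g,\quad \hat X(x_+)\le X(x_-)+1-g.
\label{rep}
\end{equation}

On $[t_1,t_1+c]$ the input exceeds $1$ by a fixed margin, so the flow is Lipschitz in its initial point and input. The differences in initial point and phase cost $O(g)$ there, while the larger coefficient gains a fixed multiple of $h$. By (\ref{gap}) the lead at $t_2$ is at least a fixed multiple of $he^{-T}$, less $O(g^3)$. This exceeds $g$ and proves the first inequality.

For the second, start the $X$ trajectory at $x_-+1$, with a lead of $1-g$. At the end of the support in question it still leads by $\frac12e^{-\gamma T/2}-O(h)$. At $t_2$ it leads by $\frac14e^{-T}-O(g^3)>g$.

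Suppose $n^+(\sigma)>j$ at $\theta$. Then $X(x_+)\ge y_-+j$ by (\ref{rigid}), so $\hat X(x_-)\ge y_++j$ by (\ref{rep}). This gives $n^-(\hat\sigma)\ge j+1$ on all of $K$.

Suppose instead that $n^-(\sigma)<j$. Then $X(x_-)<y_++j-1$, so $\hat X(x_+)<y_-+j$. This gives $n^+(\hat\sigma)\le j$ on all of $K$.

Both conclusions are false, since by (\ref{sharp}) and (\ref{match}) the interval $K$ contains phases of both kinds for $\hat\sigma$.
\done

We can now finish the proof of the theorem. Apply Lemma 5 in every window; if there are no walls, nothing is needed. For large $T$ the resulting pair $(u,p'/q')$ lies in $\cO$. Every phase is trapped, with a count that does not change under a bias $|a|\le g^4/2$.

Let $\Theta=[-1/(10q'),\,11/(10q')]$. Assign to $\theta\in\Theta$ the time $T$ if $\theta<0$, the time $q'$ if $0\le\theta\le1/q'$, and the time $q'-T$ if $\theta>1/q'$. After this time the phase lies in $[0,1/q']$, and $\cA$ has been mapped into $\cA$ plus an integer independent of $a$. In the first and third cases this holds because the orbit meets no window, so all its crossings are trapped.

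For any sufficiently close pair, the inputs over these times differ by less than $g^4/4$, and the phases still return to $\Theta$. A trajectory starting in $\Theta\times\cA$ then returns there forever. Its return times and counts are the same for all $|a|\le g^4/4$. Since $\Theta$ has positive measure, every such pair with irrational frequency is locked. This proves the theorem.

In conclusion, a generic smooth positive input with two frequencies gives an IF neuron a phase diagram in which entrainment plateaux are dense. The currents at which the rate changes form a closed nowhere dense set without isolated points. By the one-spike rule, no transition in this diagram is more singular than the logarithmic one found in \cite{EM}.

The word generic is a real restriction. The proof perturbs both the waveform and the frequency ratio, and a residual set of ratios may have measure zero. It does not decide the question for a prescribed stimulus, such as two cosines at the golden ratio. Nor does it determine the total length of the plateaux or the scaling at their edges.

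For the physiologist, the proof suggests how a stimulus that never repeats can still entrain a cell. When a small increase in current produces an extra spike, the trace left by its reset can suppress a marginal spike much later, so that the rate is unchanged. The plateaux we construct are far too narrow to record. The same pairing at short lags might be sought by injecting two rhythms and comparing spike trains at neighboring bias currents.

\begin{thebibliography}{99}
\bibitem{KHR} J.~P. Keener, F.~C. Hoppensteadt and J. Rinzel, SIAM J. Appl. Math. {\bf 41}, 503 (1981).
\bibitem{EM} J.~R. Engelbrecht and R. Mirollo, {\it Dynamical phase transitions in driven integrate-and-fire neurons}, arXiv:0710.0391.
\bibitem{J} T. J\"ager, {\it Neuronal coding of pacemaker neurons: a random dynamical systems approach}, arXiv:0903.4664.
\bibitem{DGO} M. Ding, C. Grebogi and E. Ott, Phys. Rev. A {\bf 39}, 2593 (1989).
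\bibitem{Ti} P.~H.~E. Tiesinga, Phys. Rev. E {\bf 65}, 041913 (2002).
\bibitem{WZJ} J. Wang, Q. Zhou and T. J\"ager, {\it Genericity of mode-locking for quasiperiodically forced circle maps}, Adv. Math. {\bf 348} (2019).
\bibitem{WZ} J. Wang and Z. Zhang, {\it Density of mode-locking property for quasi-periodically forced Arnold circle maps}, Ergodic Theory Dynam. Systems (2024).
\bibitem{ABD} A. Avila, J. Bochi and D. Damanik, Duke Math. J. {\bf 146}, 253 (2009).
\bibitem{WJ} J. Wang and T. J\"ager, Commun. Math. Phys. {\bf 353}, 1 (2017).
\bibitem{KWYZ} R. Krikorian, J. Wang, J. You and Q. Zhou, Commun. Math. Phys. {\bf 358}, 81 (2018).
\bibitem{Si} Ya.~G. Sinai, J. Stat. Phys. {\bf 46}, 861 (1987).
\bibitem{GS} M. Goldstein and W. Schlag, Ann. of Math. {\bf 173}, 337 (2011).
\bibitem{We} F. Wegner, Z. Phys. B {\bf 44}, 9 (1981).
\end{thebibliography}
\end{document}
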